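# The leading eigenvalue of arbitrary networks with predominantly antagonistic links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random matrices supported on an arbitrary network of $N$ nodes. The two weights of each link are centred, light-tailed and negatively correlated, as happens when most links are antagonistic. We prove that the largest real part of an eigenvalue is given by a deterministic criterion built from the averaged cavity equations. The error is an arbitrarily small fraction of a second deterministic scale, plus a power of $\log N$. Nothing is assumed about degrees or cycles. It follows that on every fixed graph the leading eigenvalue is at most a constant times the square root of the maximal core number, plus a power of $\log N$, however large the hubs are. For scale-free Chung–Lu networks with exponent $\gamma$ and polynomially large maximal expected degree $W\le\sqrt N$, we find a transition at $\gamma=5/2$. For $\gamma\ge5/2$ the leading eigenvalue is at most polylogarithmic. For $2<\gamma<5/2$ we obtain its exact asymptotics, of order $W^{5/2-\gamma}$, and the frequency at which the leading mode oscillates.

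## 1. Introduction

A large system with interaction matrix $M$ is linearly stable when its self-regulation exceeds $\lambda_{\max}$, the largest real part of an eigenvalue of $M$ [1]. Suppose that every node has many neighbours, say $d$, and that the two weights of a link have unit variance and correlation $\tau$. The elliptic law then suggests $\lambda_{\max}\approx(1+\tau)\sqrt d$ [2, 3]. Real networks have nodes of very different degrees, and one would like to know what replaces $d$.

On sparse networks the answer depends strongly on the signs of the weights [4, 5]. Valigi, Baron, Neri, Biroli and Cammarota [6] studied this dependence by treating each hub as an isolated defect. For power-law degrees with exponent $\gamma>3$, they predicted that $\lambda_{\max}$ grows as a power of $N$ if most links are reinforcing, but only as $\sqrt{\log N}$ if most are antagonistic. Thus a bare majority of antagonistic links would neutralise the hubs. They point out that their approximation fails when hubs are linked to each other, in particular for $\gamma<3$, and when the two kinds of link are balanced.

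The existing rigorous theory does not capture this effect. Erdős, Krüger and Renfrew [7] introduced the criterion that we use below and proved that it confines the spectrum. Their matrices are dense: the variances are $O(1/N)$, and the profiles satisfy primitivity and regularity conditions. Related predictions for highly connected networks are in [8]. For sparse profiles with constant row sums, Han and Song proved an elliptic law for entries with densities [9], and Han studied outliers [10]. The spectral radius for independent entries is treated in [11, 12]. The difficulty with hubs is one of scale. A hub of degree $\Delta$ gives both $M$ and its symmetric part a norm of order at least $\sqrt\Delta$, whereas the real parts of the eigenvalues can be far smaller.

In this work we treat every network with independent links, including every fixed graph, for centred light-tailed weights with $-1<\tau<0$. We define deterministic numbers $x_*\le\bar x$ and prove that, for every $\eta>0$, with high probability
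$$|\lambda_{\max}-x_*|\le\eta\bar x+(\log N)^{C}.$$
On a fixed graph both numbers are at most of order $\sqrt{k_{\rm core}}$, where $k_{\rm core}$ is the maximal core number. The stabilising effect found in [6] is therefore not confined to random graphs with isolated hubs. We also solve the Chung–Lu scale-free model for $2<\gamma<5/2$, where the hubs interact. There they do destabilise the system, through a collective oscillation.

The proof rests on a bound for the solution of the cavity equations that does not involve the degrees. We insert it into an expansion in which backtracking cancels, following the Chebyshev method for Hermitian matrices [13, 14]. The resulting graph sums are estimated by refining an argument of Mingo and Speicher [15]. For the lower bound, we show that a statistic which would be exponentially small in the absence of eigenvalues has Gaussian fluctuations. Han [12, Theorem 1.5] used this strategy, with a pigeonhole choice of the power, for traces of matrices with independent entries and a doubly stochastic profile of polynomial bandwidth.

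Section 2 defines the model. Section 3 states the stability criterion, and Section 4 applies it to examples. Section 5 contains the proof and discusses its limits, and we conclude in Section 6. Two calculations are deferred to the appendices.

## 2. Network model with correlated weights

Let $S\neq0$ be a symmetric $N\times N$ matrix with entries in $[0,1]$ and zero diagonal. Each link $\{i,j\}$ is present independently with probability $S_{ij}$, and $A$ denotes the adjacency matrix. If $S$ has entries in $\{0,1\}$, the network is a fixed graph.

The weight pairs $(J_{ij},J_{ji})$, $i<j$, are independent of each other and of $A$. They are copies of a real pair $(J,J')$ with
$$\mathbb EJ=\mathbb EJ'=0,\qquad \mathbb EJ^2=\mathbb EJ'^2=1,\qquad \mathbb EJJ'=\tau .$$
We assume that $\mathbb E|J|^p+\mathbb E|J'|^p\le(K_0p)^{K_0p}$ for some $K_0$ and all $p\ge1$. The matrix of interest is $M_{ij}=A_{ij}J_{ij}$. Unless stated otherwise, $-1<\tau\le0$, and we write $\theta=|\tau|$.

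The basic example of [6] has weights $\pm1$, with opposite signs on a link with probability $\epsilon$. Then $\tau=1-2\epsilon$, so that $\tau<0$ means an antagonistic majority. The exponential weights of [6] are also covered, after rescaling.

Throughout, $N$ is large and $L=\log N$. The positive constants $c,C$ may depend on the law of the weights and on the parameters $\eta,\gamma$ below, but never on $S$. *With high probability* means with probability tending to one, uniformly in $S$. We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_p$ for the Schatten norms. Inequalities between vectors are entrywise.

## 3. Leading eigenvalue from the averaged cavity equations

### 3.1. Quantities of interest

Let $z=x+\mathrm iy$ with $x>0$. In the cavity equations, replace $M_{ij}M_{ji}$ by its mean and ignore the removed node. This gives
$$\frac1{g_i(z)}=z+\theta\sum_jS_{ij}\,g_j(z). \tag{1}$$
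There is a unique solution with all $\Re g_i>0$, and it is analytic in $z$. Indeed, $\mathrm ig$ solves the quadratic vector equation of [16] at the point $\mathrm iz$.

We define
$$F_{ij}(z)=|g_i(z)|\,S_{ij}\,|g_j(z)|,\qquad \varrho(z)=\|F(z)\|,\qquad R(x)=\sup_{y\in\mathbb R}\varrho(x+\mathrm iy).$$
The condition $\varrho<1$ is the one used in [7]. The function $R$ decreases to zero by Lemma 3 below, and we set
$$x_*=\inf\{x>0:R(x)\le1\},\qquad \bar x=\inf\{x>0:R(x)\le\tfrac12\}.$$

### 3.2. Stability criterion

**Theorem 1.** *Let $-1<\tau<0$ and $\eta>0$. There is a constant $C$ such that, for every $S$, with high probability*
$$|\lambda_{\max}-x_*|\le\eta\,\bar x+(\log N)^C .$$

The upper bound comes from a statement about the whole spectrum.

**Theorem 2.** *Let $-1<\tau<0$. There is a constant $C$ such that, for every $S$, with high probability $M$ has no eigenvalue in*
$$\{z:\ \Re z\ge(\log N)^C,\ \ \varrho(z)\le1-1/\log N\}.$$

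The proofs cover two further cases.

* For $\tau=0$, both theorems hold with $(\log N)^C$ replaced by $\Delta^{1/4}(\log N)^C$, where $\Delta=\max(1,\max_i\sum_jS_{ij})$. Here $g_i=1/z$, $x_*=\sqrt{\|S\|}$ and $\bar x=\sqrt2\,x_*$.
* For $0<\tau<1$, the proofs apply unchanged to $\mathrm iM$, whose opposite entries have mean product $-\theta S_{ij}$. Theorem 1 then gives the largest imaginary part of an eigenvalue of $M$.

### 3.3. Damping of the hubs

The row sum of $F$ at a hub can be very large. The next lemma shows that for $\theta>0$ the Euclidean norm of that row is nevertheless $O(1/x)$. Define
$$\delta(x)=\frac1{2\sqrt\theta\,x},\qquad u_i(z)=\frac{\Re g_i}{|g_i|}\in(0,1]\qquad(\theta>0).$$
For $\theta=0$ we put $\delta(x)=\sqrt\Delta/x^2$ and $u_i=1$.

**Lemma 3.**

1. *We have $|g_i|\le1/x$, and*
$$\theta Fu\le u,\qquad \sum_jF_{ij}^2\le\sum_jS_{ij}|g_ig_j|^2\le\delta^2u_i^2. \tag{2}$$
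2. *We have $|g_i'|\le\Re g_i/x$. In the disc $|z-z_0|\le\Re z_0/2$, both $|g_i|$ and $\Re g_i$ are within a factor $2$ of their values at $z_0$.*
3. *The function $\log R$ is convex and decreases to $-\infty$. In particular,*
$$R(x)\le2^{-t}\qquad\text{if }x\ge x_*+t\bar x\text{ and }0<t\le1. \tag{3}$$

*Proof.* Put $s_i=\sum_jS_{ij}\Re g_j$. The real part of (1) reads
$$\Re g_i=|g_i|^2(x+\theta s_i).$$
Hence $|g_i|\le1/x$ and $|g_i|^2\le\Re g_i/x$. For $\theta=0$, (2) is immediate. For $\theta>0$ we have $u_i=|g_i|(x+\theta s_i)$, so
$$\theta(Fu)_i=\theta|g_i|s_i\le u_i,\qquad \sum_jS_{ij}|g_ig_j|^2\le\frac{|g_i|^2s_i}{x}\le\frac{u_i^2}{4\theta x^2}.$$
The last step uses $(x+\theta s_i)^2\ge4\theta xs_i$.

Part 2 is the Schwarz–Pick lemma for the right half-plane, integrated along a radius.

For part 3, note that $\varrho(z)$ is the norm of the analytic matrix $(g_iS_{ij}g_j)$, and is at most $\|S\|/x^2$. The three-lines theorem shows that $\log R$ is convex. A convex function tending to $-\infty$ is decreasing. Convexity on $[x_*,x_*+\bar x]$ gives (3). ∎

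## 4. Examples: cores, regular graphs and scale-free networks

### 4.1. Fixed graphs

The maximal core number, or degeneracy, $k_{\rm core}$ of a graph is the largest $k$ for which some subgraph has minimum degree $k$.

**Corollary 4.** *Let $-1<\tau<0$ and $\eta>0$. On every fixed graph, with high probability,*
$$\lambda_{\max}\le(1+o(1))\sqrt{k_{\rm core}/|\tau|}+(\log N)^C,\qquad |\lambda_{\max}-x_*|\le\eta\sqrt{k_{\rm core}}+(\log N)^C .$$

*Proof.* By repeatedly removing a node of minimum degree, we can orient the links so that all out-degrees are at most $k_{\rm core}$. Split $F=F_++F_+^{T}$ accordingly. By Cauchy–Schwarz and (2),
$$\|F_+f\|^2\le k_{\rm core}\sum_{i,j}F_{ij}^2|f_j|^2\le k_{\rm core}\,\delta^2\|f\|^2.$$
Thus $R(x)\le\sqrt{k_{\rm core}/\theta}\,/x$, and Theorems 1 and 2 apply. ∎

Trees, planar graphs and preferential attachment graphs with a bounded number of links per new node all have bounded $k_{\rm core}$. On all of them $\lambda_{\max}\le(\log N)^C$.

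The hypothesis $\tau<0$ is needed. The nonzero eigenvalues of a star with $\Delta$ leaves are $\pm(\sum_jJ_{ij}J_{ji})^{1/2}$. For $\tau>0$ this gives $\lambda_{\max}\sim\sqrt{\tau\Delta}$. For $\pm1$ weights with $\tau=0$ it gives order $\Delta^{1/4}$ with positive probability.

On a $d$-regular graph all $g_i$ are equal. The real part of (1) gives $x\le1/|g|-\theta d|g|$, with equality on the real axis. Since $\varrho=d|g|^2$, we find $x_*=(1+\tau)\sqrt d$ and $\bar x\le\sqrt{2d}$. So for $-1<\tau\le0$ the classical criterion holds, to any given relative accuracy, on every regular graph whose degree exceeds a sufficiently high power of $\log N$. The weights may be discrete.

### 4.2. Scale-free networks

Fix $\gamma>2$ and $\alpha>0$, and consider the Chung–Lu network [17]
$$S_{ij}=\frac{w_iw_j}{\Sigma}\quad(i\ne j),\qquad w_i=\Big(\frac N{i+i_0}\Big)^{1/(\gamma-1)},\qquad \Sigma=\sum_{i=1}^Nw_i .$$
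Here $i_0=i_0(N)\ge0$ is chosen so that $W=w_1$ satisfies $N^\alpha\le W\le\sqrt N$. The mean degree is bounded, and the largest expected degree is asymptotic to $W$.

**Theorem 5.** *For this network the following hold with high probability.*

1. *If $-1<\tau<0$ and $\gamma\ge5/2$, then $\lambda_{\max}\le(\log N)^C$.*
2. *If $-1<\tau<0$ and $2<\gamma<5/2$, then*
$$\lambda_{\max}=(1+o(1))\,\frac{\pi(\gamma-2)(1-|\tau|)}{2\sqrt{|\tau|}}\;W^{5/2-\gamma}.$$
*Every eigenvalue with real part $\lambda_{\max}$ has imaginary part $\pm(1+o(1))\sqrt{|\tau|W}$.*
3. *If $\tau=0$ and $2<\gamma<5/2$, then*
$$\lambda_{\max}=(1+o(1))\sqrt{\frac{\gamma-2}{3-\gamma}}\;W^{(3-\gamma)/2}.$$

The proof is in Appendix B. The exponent in part 2 has a simple interpretation. A hub of degree $w$ oscillates at frequency $\sqrt{\theta w}$. The number of its neighbours that oscillate within a unit window of this frequency is of order $w^{5/2-\gamma}$. For $\gamma<5/2$ this number diverges, and the resonating hubs become unstable together. The value $5/2$ also occurs for the unweighted adjacency matrix, where it separates two regimes of polynomial growth [17].

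## 5. Proof of the stability criterion: general theory

Set $x_0=L^{C_0}$ if $\theta>0$, and $x_0=\Delta^{1/4}L^{C_0}$ if $\theta=0$. For $x\ge x_0/4$ we have
$$x^{-2}\le\delta(x)\le CL^{-C_0}.$$
The constant $C_0$ is chosen last, so $\delta$ is smaller than any given power of $1/L$.

### 5.1. Expansion of the characteristic polynomial

Let $X_{ij}=\sqrt{g_i}\,M_{ij}\sqrt{g_j}$, with principal square roots, and let $Q=\mathbb EX^2$. The matrix $Q$ is diagonal, and (1) says that $zg_i=1+Q_{ii}$. Therefore
$$\det(z-M)\prod_ig_i=\det(1-X+Q)=\det(1-\mathcal X),\qquad \mathcal X=\begin{pmatrix}X&-Q\\1&0\end{pmatrix}. \tag{4}$$

Give the letter $X$ length one and the letter $-Q$ length two. Let $U_k$ be the sum of all words of length $k$ in these letters, with $U_0=1$ and $U_{-1}=0$. By induction,
$$\mathcal X^k=\begin{pmatrix}U_k&-U_{k-1}Q\\U_{k-1}&-U_{k-2}Q\end{pmatrix}. \tag{5}$$
We put $p_k(z)=\operatorname{tr}\mathcal X^k$. By (5), $p_k$ is obtained from $\operatorname{tr}X^k$ by summing over all sets of disjoint pairs of cyclically consecutive factors, and replacing each chosen pair by $-Q$.

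### 5.2. Graphical representation

A *string* of length $k$ is an oriented cycle of $k$ *steps*. Two consecutive steps meet at a *corner*. Each string carries a spectral parameter $z$, and may be marked for complex conjugation.

Take $m$ strings with $n$ steps in total. Partition the steps into *bundles* of at least two steps. For each step, specify whether it is parallel or opposite to the first step of its bundle. Gluing the steps accordingly produces a multigraph $\Gamma$ with one edge per bundle.

A *fold* is a bundle that consists of two consecutive steps of one string, glued in opposite directions. We call the gluing a *diagram* if $\Gamma$ is connected and has neither loops nor folds.

A labelling of the vertices of $\Gamma$ by $\{1,\dots,N\}$ assigns to each step an entry $X_{ij}(z)$ or its conjugate. The *weight* of a bundle is the joint cumulant of its entries. The *value* of the diagram is the sum, over all labellings, injective or not, of the product of the weights.

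**Cumulants of traces.** For $k_1,\dots,k_m\ge3$, the joint cumulant of $p_{k_1}(z_1),\dots,p_{k_m}(z_m)$, some possibly conjugated, is the sum of the values of all diagrams on the corresponding strings.

To see this, first take $\operatorname{tr}X^k$ in place of $p_k$. The Leonov–Shiryaev formula [18] writes a cumulant of products as a sum of products of cumulants, over those partitions of the factors that connect all the products. A joint cumulant of entries vanishes unless there are at least two of them and all belong to one link. Since $X_{ii}=0$, each entry is then either parallel or opposite to the first, but not both. This gives the stated sum with folds allowed. A factor $-Q$ is minus the contribution of a fold. So on passing to $p_k$, a gluing with $f$ folds is counted $(1-1)^f$ times.

**The second moment of $U_k$.** In the same way, $\mathbb E\|U_k(z)\|_2^2$ is a sum over *open diagrams*. These have two strings of length $k+1$, one of them conjugated. The two last steps are glued in parallel into a *closing bundle*, which has weight $1$ and is allowed to be a loop.

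Let $d(v)$ be the number of corners at the vertex $v$. A vertex with one corner would be the tip of a fold, so $d(v)\ge2$. The *order* of a diagram is
$$s=\frac n2-|V(\Gamma)|=\frac12\sum_v\big(d(v)-2\big)\in\{0,\tfrac12,1,\dots\}.$$
A bundle is *light* if it has two steps, and *heavy* otherwise. It is *special* if it touches a vertex with $d(v)\ge3$.

**Lemma 6.** *Let $n>4$.*

1. *Heavy bundles are special, and the special bundles contain at most $12s$ steps in total.*
2. *If $s=0$, then $\Gamma$ is a cycle and $m\le2$. If $s>0$, then $s\ge m/12$.*
3. *On given strings there are at most $n^{36s}$ diagrams of order $s>0$. There is only one open diagram of order zero.*

*Proof.* A vertex with two corners meets four ends of steps, so there are two possibilities. It may be the end of a single bundle of size four. The other end of that bundle then has at least three corners, since $n>4$. Otherwise the vertex lies on two light bundles. As there are no folds, each of its corners then leads from one of these bundles to the other.

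It follows that heavy bundles are special. The vertices with $d(v)\ge3$ carry at most $3\sum_v(d(v)-2)=6s$ corners. This proves part 1.

A string without special steps passes straight through every vertex that it visits. It therefore runs around a cycle which is the whole of $\Gamma$. In that case $s=0$, and $m\le2$ because all bundles are light. Otherwise each string contains a special step, so $12s\ge m$.

For part 3, we show that the special bundles, together with the closing bundle if there is one, determine the diagram. Regard these bundles as known. Suppose that a corner joins a known step to an unknown one. Its vertex has two corners and lies on two light bundles. The known bundle identifies the second corner. The two remaining steps at these corners form the other bundle, and their relative direction is determined. By connectedness, repeating this recovers all the bundles.

To specify the special bundles, we list their steps, each with its direction and the first step of its bundle. There are at most $(2n^2+1)^{12s}\le n^{36s}$ such lists. ∎

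### 5.3. Size of a diagram

Fix $c_1\in(0,1)$ with $\theta\le e^{-c_1}$, and put $\bar\varrho=\max(\varrho,e^{-c_1/L})$.

**Lemma 7.** *Let $\Re z_0\ge x_0/2$, $|z_0|\le2N^2$ and $\delta=\delta(\Re z_0)$. Consider a diagram of order $s$ with $n>4$ steps. Let $Z$ be its value with every weight replaced by its modulus.*

1. *For an open diagram of $\mathbb E\|U_k(z_0)\|_2^2$, we have $Z\le(n^C\delta)^s\,N\bar\varrho(z_0)^k$.*
2. *For a diagram that is not open, let $q\ge L^3$ be even, $n\ge2q$ and $T\ge1$. Suppose that each spectral parameter satisfies $|z-z_0|\le\Re z_0/2$, $\varrho(z)\le1$ and $\operatorname{tr}F(z)^q\le T$. Then $Z\le(n^C\delta)^s\,T$.*

*Proof.* We prepare an application of Lemma A, from Appendix A, with $u=u(z_0)$. Write $x=\Re z_0$. By Lemma 3, the values of $|g_i|$, $u_i$ and $\delta$ at the different spectral parameters agree up to constant factors.

For a bundle $e$, choose two of its steps, with parameters $z,z'$, and put $F_e(i,j)=\sqrt{F_{ij}(z)F_{ij}(z')}$. Cauchy–Schwarz gives
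$$\|F_e\|^2\le\varrho(z)\varrho(z'),\qquad(\operatorname{tr}F_e^q)^2\le\operatorname{tr}F(z)^q\,\operatorname{tr}F(z')^q.$$
With (2), it also shows that row $i$ of $F_e$ has norm at most $C\delta u_i$. A joint cumulant of $b$ entries of $M$ on the link $\{i,j\}$ has modulus at most $b^{Cb}S_{ij}$. We now bound the weight of a bundle of size $b$, other than the closing bundle, according to its type.

*Edges that are not bridges.* A light bundle has weight at most $F_e$. Each further step contributes $\sqrt{|g_ig_j|}\le2/x\le2\sqrt\delta$. So a heavy bundle has weight at most $n^{Cb}\delta^{b/2-1}F_e$.

*Heavy bridges.* Each string crosses a bridge equally often in both directions, so $b\ge4$. The weight is at most $n^{Cb}\delta^{b/2-2}S_{ij}|g_ig_j|^2$, with $g$ evaluated at $z_0$. By (2), this is $n^{Cb}\delta^{b/2-1}$ times a symmetric nonnegative matrix $B$ with $B\mathbf 1\le u$.

*Light bridges.* The two steps belong to one string and are opposite, so the weight is $\theta F(z)$. If $\theta=0$, the diagram vanishes. Otherwise, merge each maximal path of light bridges whose inner vertices have two corners into a single bridge. A path of length $\ell$ then carries the matrix $(\theta F(z))^\ell$.

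By (2), $(\theta F)^\ell u(z)\le u(z)$. The entries of this vector are also at most $\sqrt N(\theta\varrho)^\ell$, while (1) gives $u_i(z)=|g_i|\Re(1/g_i)\ge N^{-3}$. Since $\min(1,t)\le t^{1/L}$, we get
$$(\theta F)^\ell u\le C\min\big(1,N^4(\theta\varrho)^\ell\big)\,u\le\begin{cases}Ce^{-c_1\ell/L}\,u,&\varrho\le1,\\ Cu,&\varrho>1.\end{cases} \tag{6}$$
Both ends of such a path have at least three corners. Hence there are at most $12s$ such paths, and none of them ends in a leaf.

Let $r=|E(\Gamma)|-|V(\Gamma)|+1$, and let $b_e$ be the size of the bundle $e$. Then
$$s=(r-1)+\sum_e(b_e/2-1).$$
Lemma A supplies a factor $(C\delta)^{r-1}$, and the heavy bundles supply the remaining powers of $\delta$. By Lemma 6, the accumulated constants are at most $n^{Cs}$.

For part 1, take the closing bundle as the distinguished edge of Lemma A. It is not a bridge, because each string crosses it once. It carries the all-ones matrix, whose trace norm is $N$. Divide every other non-bridge by $\bar\varrho$. By (6), each light bridge also yields a factor $\bar\varrho$. The total exponent of $\bar\varrho$ lies between $k-6s$ and $k$, and $\bar\varrho\ge1/2$. This proves part 1.

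For part 2, call an edge *free* if it is neither special nor a bridge. Let $f$ be the minimum of $q$ and the number of free edges, and let $\ell$ be the total number of light bridges. There are at least $q-6s$ non-special edges, so $q-f\le\ell+6s$.

If $f\ge1$, apply (A2) to $f$ free edges. By Hölder's inequality they contribute at most
$$\prod\|F_e\|_f\le N^{1-f/q}\,T.$$
If $f=0$, attach a loop carrying the identity matrix to any vertex, and apply (A1) with this loop as the distinguished edge. This gives the same bound. Finally, $N^{1-f/q}\le e^{(\ell+6s)/L^2}$, and the factor $e^{-c_1\ell/L}$ from (6) absorbs the term in $\ell$. ∎

We now sum part 1 over all open diagrams, using Lemma 6. If $k$ is at most a fixed power of $L$ and $C_0$ is large enough, this gives
$$\mathbb E\|U_k\|_2^2\le2N\bar\varrho^{\,k}.$$
For $k\le1$ this bound is immediate. Since $\|Q\|\le N$, (5) yields, for such $k$,
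$$\mathbb E\|\mathcal X(z)^k\|_2^2\le N^4\,\bar\varrho(z)^k\qquad(\Re z\ge x_0/2,\ |z|\le2N^2). \tag{7}$$

### 5.4. Absence of eigenvalues

*Proof of Theorem 2.* Let
$$\Omega=\{z:\Re z\ge x_0,\ |z|\le N^2,\ \varrho(z)\le1-1/L\},\qquad k=\lceil L^3\rceil .$$
By part 2 of Lemma 3, $\bar\varrho\le e^{-c/L}$ within distance one of $\Omega$. The function $\|\mathcal X(z)^k\|_2^2$ is subharmonic. Its supremum over $\Omega$ is therefore at most its integral over this neighbourhood. By (7),
$$\mathbb E\sup_\Omega\|\mathcal X^k\|_2^2\le N^9e^{-cL^2}.$$
By Markov's inequality, with high probability,
$$\text{the spectral radius of }\mathcal X(z)\text{ is at most }e^{-c/L}\text{ for all }z\in\Omega. \tag{8}$$
On this event, (4) shows that $M$ has no eigenvalue in $\Omega$. The moment assumption gives $\|M\|\le N^2$ with high probability, which excludes eigenvalues with $|z|>N^2$. ∎

### 5.5. Presence of an eigenvalue at the boundary

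Suppose that $x_*\ge x_0$. Since $|1/g_i|\ge|z|-N/x$ and $\varrho\le N\max_i|g_i|^2$, the supremum $R(x_*)=1$ is attained. Let $z_*$ be any point with $\Re z_*=x_*$ and $\varrho(z_*)=1$. The same inequalities give $|z_*|\le2N$.

**Proposition 8.** *Let $0<\eta\le1/4$, and let $C_0$ be large enough in terms of $\eta$. If $x_*\ge\max(\eta\bar x,x_0)$, then with high probability $M$ has an eigenvalue within distance $2\eta x_*$ of $z_0=z_*+\eta x_*$.*

*Proof.* Write $z=z_0+\eta x_*\zeta$ and $\delta=\delta(\Re z_0)$, and let $[\zeta^a]$ denote the $a$th Taylor coefficient. Put $\beta=\eta^2/3$. By Lemma 3,
$$\varrho\le e^{-\beta}\ \text{ for }|\zeta|\le\tfrac12,\qquad \varrho\le1\ \text{ for }|\zeta|\le1,\qquad \varrho\le4\ \text{ for }|\zeta|\le2. \tag{9}$$

**Step 1: choice of scale.** For even $q$, let
$$T(q)=\max_{|\zeta|\le1}\operatorname{tr}F^q.$$
Since $\varrho(z_*)=1$, we have $1\le T(q)\le N$. Put $\Lambda=\lceil8/\beta\rceil$ and $q_j=2\lceil L^3\rceil\Lambda^j$.

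The inequality $\log T(q_j)>\frac32\log T(q_{j+1})+1$ cannot hold for all $0\le j\le\lceil3\log L\rceil$, since it would imply $\log T(q_0)>L$. So there is $q=q_j$ in this range such that, with $k=\Lambda q$,
$$T(q)\le e\,T(k)^{3/2}. \tag{10}$$
Let $K=k\lceil L^2\rceil$. Then $K\le L^C$, with $C$ independent of $C_0$.

**Step 2: choice of a Taylor coefficient.** Let $\mathbf i=(i_1,\dots,i_k)$ range over sequences of distinct nodes. Put
$$g_{\mathbf i}=g_{i_1}\cdots g_{i_k},\qquad S_{\mathbf i}=S_{i_1i_2}\cdots S_{i_ki_1},\qquad M_{\mathbf i}=M_{i_1i_2}\cdots M_{i_ki_1},$$
and
$$V_a=\sum_{\mathbf i}S_{\mathbf i}\,\big|[\zeta^a]g_{\mathbf i}\big|^2 .$$
By Parseval's identity, $\sum_aV_at^{2a}$ is the average of $\sum_{\mathbf i}S_{\mathbf i}|g_{\mathbf i}|^2$ over $|\zeta|=t$. The latter sum is the part of $\operatorname{tr}F^k$ that comes from closed walks without repeated nodes.

We bound the other walks for $|\zeta|=1$. Let $1\le b\le k/2$. By (2), and by Jensen's inequality for the spectral measure of $F$ at the node $i$,
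$$(F^b)_{ii}\,(F^{k-b})_{ii}\le C\delta\,(F^{2b-2})_{ii}^{1/2}\,(F^{k-b})_{ii}\le C\delta\,(F^k)_{ii}^{1-1/k}.$$
Hence the walks with a repeated node contribute at most $Ck^2\delta N^{1/k}T(k)$, and $N^{1/k}\le e$.

The function $\operatorname{tr}F^k$ is subharmonic, so it attains the value $T(k)$ on $|\zeta|=1$. By part 2 of Lemma 3, it exceeds $cT(k)$ on an arc of length $1/k$. Therefore
$$\sum_aV_a\ge c\,T(k)/k.$$
On the other hand, taking $t=1/2$ and $t=2$ and using (9),
$$V_a\le N\min\big(4^ae^{-\beta k},\,4^{k-a}\big).$$
So the indices $a<\beta k/4$ and $a>2k$ contribute at most $e^{-ck}$. We can thus fix $a$ with
$$\beta k/4\le a\le2k,\qquad V_a\ge c\,T(k)/k^2. \tag{11}$$
The statistic that we study is
$$Y=\sum_{j=q}^K\frac1j\,[\zeta^a]p_j .$$

**Step 3: the variance of $Y$.** Let $P(z)=\sum_{\mathbf i}g_{\mathbf i}M_{\mathbf i}$ and $\Xi=[\zeta^a]P$. Two terms of $P$ are correlated only if they use the same links. As $k$ is even,
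$$\mathbb E\,\Xi=0,\qquad\mathbb E|\Xi|^2=k(1+\theta^k)V_a.$$

For $j<k$ we have $\mathbb E\,p_j(z)\overline{P(z')}=0$, since a monomial of $p_j$ involves fewer than $k$ links. For $j\ge k$, this expectation is a sum over diagrams on two strings, with the labellings restricted to be injective on the corners of the second string.

Order zero occurs only for $j=k$. It contributes
$$k(1+\theta^k)\sum_{\mathbf i}S_{\mathbf i}\,g_{\mathbf i}(z)\overline{g_{\mathbf i}(z')}.$$
To the positive orders we apply Lemma 6 and part 2 of Lemma 7, with $k$ in the role of $q$. Extracting coefficients on the unit circle gives
$$\mathbb E\,Y\overline\Xi=(1+\theta^k)V_a+O\big(K^C\delta^{1/2}T(k)\big).$$
By (11), the error is at most $V_a/2$ if $C_0$ is large. Cauchy–Schwarz then gives $\mathbb E|Y-\mathbb EY|^2\ge V_a/(8k)$. Thus one of $\Re Y$ and $\Im Y$, which we call $Y'$, satisfies
$$\operatorname{Var}Y'\ge c\,T(k)/k^3. \tag{12}$$

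**Step 4: Gaussian fluctuations.** Fix $m\ge3$. The $m$th cumulant of $Y'$ involves diagrams on $m$ strings with lengths between $q$ and $K$, and with parameters on the unit circle. These diagrams have order at least $m/12$. By Lemmas 6 and 7, for large $N$ the cumulant has modulus at most
$$2K^m(K^C\delta)^{m/12}\,T(q),$$
with $C$ independent of $m$. By (10), $T(q)\le e\,T(k)^{m/2}$.

Dividing by $(\operatorname{Var}Y')^{m/2}$ and using (12), we obtain a bound $(K^C\delta^{1/12})^m$. If $C_0$ is large, this tends to zero for every $m\ge3$. So the standardised $Y'$ converges to a standard Gaussian, along any sequence of networks. Its standard deviation is at least $L^{-C}$. Whatever its mean is, it follows that
$$\mathbb P(|Y|\le1/N)\to0. \tag{13}$$

**Step 5: without eigenvalues, $Y$ is small.** Assume (8). By (9), the disc $|\zeta|\le1/2$ lies in $\Omega$. On this disc,
$$|p_j|\le2Ne^{-cj/L},\qquad \det(1-\mathcal X)=\exp\Big(-\sum_{j\ge1}\frac{p_j}j\Big).$$

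Suppose that $M$ has no eigenvalue in $|\zeta|\le2$. Then $|[\zeta^a]\log(z-\lambda)|\le2^{-a}$ for every eigenvalue $\lambda$. The same bound holds for $\log g_i$, by part 2 of Lemma 3 and Cauchy's estimate. Hence (4) gives
$$\Big|\sum_{j\ge1}\frac1j\,[\zeta^a]p_j\Big|\le2N\,2^{-a}.$$

It remains to remove the terms that are not in $Y$. By Cauchy's estimate on $|\zeta|=1/2$, the terms $j>K$ contribute at most $C2^aNLe^{-cK/L}\le e^{-k}$.

For $j<q$ we use the circle $|\zeta|=2$. There (7) and (9) give $\mathbb E|p_j|\le N^32^j$. The sum of these terms has expected modulus at most $N^32^{q-a}\le N^32^{-\beta k/8}$.

Since $k\ge L^3$, all three contributions are smaller than any power of $1/N$. So, outside an event of vanishing probability, the absence of eigenvalues in $|\zeta|\le2$ implies $|Y|\le1/N$. Together with (13), this proves the proposition. ∎

*Proof of Theorem 1.* We may assume $\eta\le1/4$. Theorem 2 and (3) give $\lambda_{\max}\le x_*+\eta\bar x+x_0$.

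If $x_*\ge\max(\eta\bar x,x_0)$, Proposition 8 gives $\lambda_{\max}\ge(1-\eta)x_*\ge x_*-\eta\bar x$. Otherwise $x_*-\eta\bar x-x_0<0$, whereas $\lambda_{\max}\ge0$ because $\operatorname{tr}M=0$. ∎

### 5.6. Discussion

Theorem 1 has two error terms, and they limit it in different ways.

Some logarithmic term is necessary. Take $\pm1$ weights with $1/2<\epsilon<1$, on a disjoint union of stars with $\lfloor c\log N\rfloor$ leaves each. For small $c$, some star has only reinforcing links with high probability. Then $\lambda_{\max}$ is of order $\sqrt{\log N}$, although $\bar x=O(1)$. Our exponent of $\log N$ is larger than $1/2$. In particular, part 1 of Theorem 5 proves the polylogarithmic growth predicted in [6], in the Chung–Lu model, but not the precise order $\sqrt{\log N}$.

The term $\eta\bar x$ is negligible whenever $\bar x=O(x_*)$. This holds for regular graphs and in parts 2 and 3 of Theorem 5. If $x_*\ll\bar x$, the theorem bounds $\lambda_{\max}$ from above but does not determine its order.

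## 6. Conclusion

For centred, light-tailed and negatively correlated weights, we have shown that the averaged cavity equations locate the leading eigenvalue of any network, up to the errors of Theorem 1. No tree-like structure or separation between hubs is needed. On a fixed graph, a leading eigenvalue above a power of $\log N$ requires a dense core. In Chung–Lu scale-free networks it occurs exactly when $\gamma<5/2$, and the leading mode is then oscillatory.

Two questions remain open. One is whether the logarithmic term can be reduced to $O(\sqrt{\log N})$ for bounded weights. The other is how the leading eigenvector is spread over the resonating hubs.

## Appendix A. A bound on graph sums

Let $\Gamma$ be a connected multigraph, and let $r=|E|-|V|+1$. Each edge $e$ is oriented, from $e^-$ to $e^+$, and carries a complex $N\times N$ matrix $B_e$. Put
$$Z=\sum_{\phi:V\to\{1,\dots,N\}}\ \prod_eB_e\big(\phi(e^-),\phi(e^+)\big).$$
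Fix $0<\delta\le1$ and a vector $u$ with $0<u_i\le1$. We call an edge $e$ *admissible* if it is not a loop and one of the following holds.

* It is not a bridge, and $\|B_e\|\le1$. If it has an endpoint of degree at least three, then also row $i$ and column $i$ of $B_e$ have norm at most $\delta u_i$, for every $i$.
* It is a bridge, $B_e$ is symmetric with nonnegative entries, and $B_eu\le u$. If it has an endpoint of degree one, then also $B_e\mathbf 1\le u$.

**Lemma A.** *If $e_0$ is not a bridge and all other edges are admissible, then*
$$|Z|\le\delta^{r-1}\|B_{e_0}\|_1. \tag{A1}$$
*Let $e_1,\dots,e_f$ be edges that are neither bridges nor loops, and whose endpoints all have degree two. If all other edges are admissible, then*
$$|Z|\le\delta^{r-1}\prod_{j=1}^f\|B_{e_j}\|_f. \tag{A2}$$

*Proof.* Decompose $\Gamma$ into blocks, which are its bridges, its maximal 2-connected subgraphs, and $e_0$ if this is a loop. Root the tree of blocks at the block containing $e_0$.

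*A single 2-connected block.* Let the block have cycle rank $r'$, and attach a bounded function $h_v$ of the label to each of its vertices. Choose an edge $e$ of the block, with endpoints $v_-$ and $v_+$. In the root block we take $e=e_0$. Omit $B_e$, and sum over the labels of all vertices other than $v_\pm$. This gives a matrix $\Phi$ indexed by the labels of $v_\pm$. We claim that
$$\|\Phi\|\le\delta^{r'-1}\prod_v\max|h_v|. \tag{A3}$$

By the $st$-numbering theorem [19], the vertices can be ordered with $v_-$ first and $v_+$ last, so that every other vertex has both an earlier and a later neighbour. Orient the edges other than $e$ forwards, transposing their matrices where needed. Give $v_+$ one outgoing leg.

As in [15], we write $\Phi$ as a product of operators on tensor powers of $\mathbb C^N$, one for each vertex. Let $\mathbf e_j$ be the standard basis. The first operator sends $\mathbf e_j$ to $h_{v_-}(j)\,\mathbf e_j^{\otimes\operatorname{out}(v_-)}$. Each later vertex acts on the tensor factors of its incoming edges by
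$$\Theta_v=\sum_jh_v(j)\;\mathbf e_j^{\otimes\operatorname{out}(v)}\Big(\bigotimes_{e'\text{ into }v}B_{e'}\mathbf e_j\Big)^{T}.$$
The vectors $\mathbf e_j^{\otimes\operatorname{out}(v)}$ are orthonormal. So $\|\Theta_v\|^2$ is at most $\max|h_v|^2$ times the norm of the entrywise product of the matrices $B_{e'}^*B_{e'}$.

For positive semidefinite matrices, Schur's inequality states that $\|G\circ G'\|\le\|G\|\max_jG'_{jj}$. A vertex with two or more incoming edges has degree at least three, so the column bounds apply to these edges. Hence
$$\|\Theta_v\|\le\delta^{\operatorname{in}(v)-1}\max|h_v|.$$
The exponents sum to $r'-1$, which proves (A3).

*Induction over the blocks.* Consider a block other than the root, together with its descendants, and let $r''$ be their total cycle rank. Fix the label $i$ of the vertex at which the block is attached, and sum over all their other labels. We claim that the result has modulus at most $\delta^{r''}u_i$.

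If the block is a bridge ending in a leaf, this follows from $B_e\mathbf 1\le u$. For any other bridge, the descendants contribute at most $\delta^{r''}u$, by induction and because $u\le\mathbf 1$. We then use $B_eu\le u$.

If the block is 2-connected, take for $v_-$ the attaching vertex, which has degree at least three. The descendants provide the functions $h_v$, so (A3) gives $\|\Phi\|\le\delta^{r''-1}$. The sum in question pairs a row or column of $\Phi$ with row or column $i$ of $B_e$. The latter has norm at most $\delta u_i$, and the claim follows.

At the root, $Z$ is the trace of the product of $B_{e_0}$ with a matrix of norm at most $\delta^{r-1}$. If $e_0$ is a loop, that matrix is diagonal. Otherwise its norm is bounded by (A3). This proves (A1).

*Interpolation.* Regard $Z$ as a multilinear form in $B_{e_1},\dots,B_{e_f}$. By (A1), for each $j$ it is bounded by
$$\delta^{r-1}\|B_{e_j}\|_1\prod_{i\ne j}\|B_{e_i}\|.$$
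By multilinear complex interpolation [20, Theorem 4.4.1], applied to the Schatten classes, the set of reciprocal exponents for which such a bound holds is convex. It therefore contains $(1/f,\dots,1/f)$, which is (A2). ∎

## Appendix B. Cavity equations on scale-free networks

We prove Theorem 5. We have $\Sigma\sim N(\gamma-1)/(\gamma-2)$, so $W^2\le\Sigma$. Let $\nu$ be the probability measure with mass $w_i/\Sigma$ at each $w_i$. It satisfies $\nu([t,\infty))\le Ct^{2-\gamma}$.

The number of $w_i$ in an interval $I\subset[1,W]$ differs by at most two from $\int_IN(\gamma-1)w^{-\gamma}dw$. So if $f\ge0$ and $wf(w)$ has a bounded number of monotone pieces, then
$$\int_If\,d\nu=(1+o(1))(\gamma-2)\int_If(w)\,w^{1-\gamma}dw+O\Big(\frac{\sup_Iwf(w)}{\Sigma}\Big). \tag{B1}$$

For $2<\gamma<5/2$, (B1) gives
$$\|S\|=\int w\,d\nu+O(1)\sim\frac{\gamma-2}{3-\gamma}W^{3-\gamma}.$$
This exceeds $\sqrt\Delta\le\sqrt W$ by a power of $N$. Part 3 now follows from Theorem 1 with $\tau=0$.

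From now on $\theta>0$. We let $z=x+\mathrm iy$ depend on $N$ in any way such that $x\to\infty$. Put
$$\mu=\frac1\Sigma\sum_iw_ig_i,\qquad h(w)=\frac1{z+\theta w\mu},\qquad I_1=\int|h|^2d\nu,\qquad I_2=\int w|h|^2d\nu .$$
By (1), $1/g_i=1/h(w_i)+O(1/x)$. Since $|h|\le1/x$, this gives $g_i=h(w_i)(1+O(x^{-2}))$. The matrix $F$ has rank one, apart from a missing diagonal of size at most $x^{-2}$. Therefore
$$\varrho=(1+o(1))I_2+o(1).$$

### B.1. Resonant and non-resonant nodes

Let $\omega=|z|/(\theta|\mu|)$. Since $|\mu|\le1/x$, we have $\omega\ge x|z|\to\infty$. We call $w$ *resonant* if $\omega/2\le w\le2\omega$.

For non-resonant $w$ we have $|zh(w)|\le2\min(1,\omega/w)$. Also $zh(w)\to1$ uniformly for bounded $w$. By the tail bound on $\nu$, the non-resonant nodes contribute $1+o(1)$ to each of $z\mu$ and $|z|^2I_1$. They contribute $o(\omega/|z|^2)$ to $I_2$.

Resonant nodes exist only if $\omega\le2W$. Since $1/h$ is affine in $w$, there is a real $w'$ with
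$$|h(w)|\le\min\Big(\frac1x,\ \frac{\omega}{|z|\,|w-w'|}\Big).$$
By (B1) and $|z|/x\le\omega/x^2$, the contribution of the resonant nodes to $z\mu$ has modulus at most
$$C\omega^{2-\gamma}\log\omega+C\omega^2/(x^2\Sigma)=o(1).$$
Hence $z\mu\to1$ and $\omega\sim|z|^2/\theta$. The same estimate applied to $I_2$ gives
$$\varrho(z)\le o(1)+C\,\mathbf 1_{\{\omega\le2W\}}\,\frac{\omega^{5/2-\gamma}}{x}. \tag{B2}$$
For $\gamma\ge5/2$ this shows that $R(x)\to0$. Part 1 follows from Theorem 2.

### B.2. The boundary for $2<\gamma<5/2$

Let $x$ be of order $W^{5/2-\gamma}$. By (B2), after passing to a subsequence, either $\varrho\to0$ or $\omega$ is of order $W$. We consider the second case. Then $|z|$ is of order $\sqrt W$, which is much larger than $x$. Hence $\mu=(1+o(1))/(\mathrm iy)$.

Define
$$w_*=-\frac{y}{\theta\,\Im\mu}\sim\frac{y^2}\theta,\qquad \sigma=x+\theta w_*\Re\mu=o(|y|).$$
Then
$$|h(w)|^{-2}=(x+\theta w\,\Re\mu)^2+y^2(1-w/w_*)^2 .$$
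For any fixed $t>0$, the range $|w/w_*-1|>t$ contributes $o(1)$ to $I_2$ and $1+o(1)$ to $y^2I_1$. In the remaining range, $|h|^2$ is within a factor $1+O(t)$ of a Lorentzian of height $\sigma^{-2}$ and half-width $\sigma w_*/|y|=o(w_*)$. Let $\chi\in[0,1]$ be the fraction of its mass that lies below $W$. Applying (B1) and letting $t\to0$, we obtain
$$I_2=\frac H\sigma+o(1),\qquad y^2I_1=1+\theta I_2+o(1),\qquad H=\chi\,\frac{\pi(\gamma-2)}{\sqrt\theta}\,w_*^{5/2-\gamma}.$$
Here $I_2=O(1)$, because $\sigma\ge x$.

Averaging the identity $\Re g_i=|g_i|^2\,\Re(1/g_i)$ with the weights $w_i/\Sigma$ gives
$$\Re\mu=(1+o(1))\,(xI_1+\theta I_2\,\Re\mu).$$
We multiply by $\theta w_*\sim y^2$ and find
$$\sigma-x=x(1+\theta I_2)+\theta I_2(\sigma-x)+o(\sigma).$$
This simplifies to $\sigma\sim2x+\theta H$, and hence
$$\varrho(z)=\frac{H}{2x+\theta H}+o(1). \tag{B3}$$

Put $H_0=\pi(\gamma-2)\theta^{-1/2}W^{5/2-\gamma}$. We have $\chi\to1$ if $\limsup w_*/W<1$, and $\chi\to0$ if $\liminf w_*/W>1$. It follows that $H\le(1+o(1))H_0$, and that $H\sim H_0$ forces $y^2\sim\theta W$. Conversely, $H/H_0$ comes arbitrarily close to one if we take $y^2=(1-t)\theta W$ with $t>0$ small. Therefore
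$$R(x)=\frac{H_0}{2x+\theta H_0}+o(1),\qquad x_*\sim\frac{1-\theta}2H_0,\qquad \bar x\sim\frac{2-\theta}2H_0 .$$

Since $H_0$ is at least a positive power of $N$, Theorem 1 gives $\lambda_{\max}=(1+o(1))x_*$. By Theorem 2, an eigenvalue with real part $\lambda_{\max}$ has $\varrho>1-1/L$. By (B3) it has $H\sim H_0$, and so $y^2\sim\theta W$. This proves part 2. ∎

## References

[1] May R M, Will a large complex system be stable?, *Nature* **238** (1972) 413.

[2] Sommers H J, Crisanti A, Sompolinsky H and Stein Y, Spectrum of large random asymmetric matrices, *Phys. Rev. Lett.* **60** (1988) 1895.

[3] Allesina S and Tang S, Stability criteria for complex ecosystems, *Nature* **483** (2012) 205.

[4] Mambuca A M, Cammarota C and Neri I, Dynamical systems on large networks with predator-prey interactions are stable and exhibit oscillations, arXiv:2009.11211.

[5] Valigi P, Neri I and Cammarota C, Local sign stability and its implications for spectra of sparse random graphs and stability of ecosystems, arXiv:2303.09897.

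[6] Valigi P, Baron J W, Neri I, Biroli G and Cammarota C, Eigenvalue spectral tails and localization properties of asymmetric networks, arXiv:2507.20225.

[7] Erdős L, Krüger T and Renfrew D, Randomly coupled differential equations with elliptic correlations, arXiv:1908.05178.

[8] Baron J W, Eigenvalue spectra and stability of directed complex networks, *Phys. Rev. E* **106** (2022) 064302.

[9] Han Y and Song Z, A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices, arXiv:2611.25547.

[10] Han Y, Outliers and bounded rank perturbation for non-Hermitian random band matrices, arXiv preprint (2024).

[11] Alt J, Erdős L and Krüger T, Spectral radius of random matrices with independent entries, *Probab. Math. Phys.* **2** (2021) 221.

[12] Han Y, Spectral radius concentration for inhomogeneous random matrices with independent entries, arXiv:2501.01079 (revised version).

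[13] Feldheim O N and Sodin S, A universality result for the smallest eigenvalues of certain sample covariance matrices, *Geom. Funct. Anal.* **20** (2010) 88.

[14] Erdős L and Knowles A, Quantum diffusion and delocalization for band matrices with general distribution, *Ann. Henri Poincaré* **12** (2011) 1227.

[15] Mingo J A and Speicher R, Sharp bounds for sums associated to graphs of matrices, *J. Funct. Anal.* **262** (2012) 2272.

[16] Ajanki O, Erdős L and Krüger T, Quadratic vector equations on complex upper half-plane, *Mem. Amer. Math. Soc.* **261** (2019) no. 1261.

[17] Chung F, Lu L and Vu V, Spectra of random graphs with given expected degrees, *Proc. Natl Acad. Sci. USA* **100** (2003) 6313.

[18] Leonov V P and Shiryaev A N, On a method of calculation of semi-invariants, *Theory Probab. Appl.* **4** (1959) 319.

[19] Lempel A, Even S and Cederbaum I, An algorithm for planarity testing of graphs, in *Theory of Graphs* (Gordon and Breach, 1967) 215.

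[20] Bergh J and Löfström J, *Interpolation Spaces: An Introduction* (Springer, 1976).
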